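# Sharp coverage rates for a stopping rule in importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Vats and Elvira (2021) stop self-normalized importance sampling once a confidence ellipsoid is small relative to a tolerance $\epsilon$. They prove that the coverage at termination tends to the nominal level as $\epsilon\to0$. We determine how fast. Under their moment assumptions, and with no smoothness condition on the law of the weighted samples, we prove a Berry–Esseen bound for the coverage error. With third moments the bound is $O(\epsilon)$, and this order cannot be improved. For heavier tails we find the leading term of the error. Under mild side conditions, at the usual confidence levels and for $0<\gamma<1$, the error is $O(\epsilon^\gamma)$ if and only if the centered weighted integrand has tail $O(x^{-2-\gamma})$. For regularly varying tails we also obtain the exact constant.

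## 1 Introduction

Many statistical computations reduce to an integral
$$\mu=\int_{\mathcal X}h(x)\,\pi(dx),\qquad h:\mathcal X\to\mathbb R^p,$$
against a target $\pi$ known only up to a constant. Self-normalized importance sampling (SNIS) estimates $\mu$ by a weighted average of draws from a proposal $q$. The number of draws needed is rarely known beforehand.

Agarwal, Vats and Elvira (2021) let the simulation choose this number. Their rule builds on Chow and Robbins (1965), Glynn and Whitt (1992) and Vats, Flegal and Jones (2019). It terminates after about $N\asymp\epsilon^{-2}$ draws, and their Theorem 1 states that the final confidence region has coverage $1-\alpha+o(1)$. The theorem leaves open the size of the error and its dependence on the weights, which in importance sampling often have few moments.

Rates are known for the closely related Chow–Robbins rule for a scalar mean. Csenki (1980) and Mukhopadhyay (1981) obtain $O(\epsilon^\beta)$ with $\beta<1/2$. The exponent $1/2$ is a natural barrier for arguments that only compare the stopping time with $N$ (Landers and Rogge, 1976). The two times differ by about $\sqrt N$, which moves the standardized estimator by $N^{-1/4}\asymp\epsilon^{1/2}$. Mukhopadhyay and Datta (1996) do better by changing the sampling scheme. Expansions at stopping times are available for parametric models, or under smoothness and higher-moment conditions (Woodroofe, 1977; Woodroofe and Keener, 1987; Lai and Wang, 1994). Berry–Esseen bounds are available for unstudentized sums stopped at a linear boundary (see Malinovskii, 2024). In another direction, Mason (2004) and Blanchet, Glynn and Yang (2026) prove limit theorems for stopping rules with infinite variance. Wu and Kawai (2025) survey the area.

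For a fixed sample size much more is known. Bentkus and Götze (1996) prove the Berry–Esseen bound for Student's statistic, and Hall and Wang (2004) find the leading term of its error. Ibragimov (1966) characterizes power rates in the central limit theorem by tail conditions. We know of no results of these three kinds for a stopped, Studentized estimator under comparably weak assumptions.

This paper provides them for the rule of Agarwal et al., in every fixed dimension and without modifying the rule. Theorem 1 bounds the coverage error by a truncated third moment, and gives the optimal order $\epsilon$ when that moment is finite. Theorem 2 identifies the leading term for heavy tails. Theorem 3 gives a necessary and sufficient condition for each rate $\epsilon^\gamma$ with $0<\gamma<1$, and exact asymptotics under regular variation.

We apply the results in three examples: a normal target with a narrow proposal, the estimation of a probability, and a two-point integrand for which order $\epsilon$ is attained. The proofs are in the Appendix.

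## 2 Importance Sampling and the Stopping Rule

Let $X_1,X_2,\dots$ be iid from $q$, where $q>0$ wherever $\pi>0$. Put $h_i=h(X_i)$ and $w_i\propto\pi(X_i)/q(X_i)$. The estimators are unchanged when the weights are rescaled, so we take $\mathrm Ew=1$. With $\bar w_i=w_i/\sum_{j\le n}w_j$, define $\widetilde\mu_n=\sum_{i\le n}\bar w_ih_i$ and
$$\widehat\Sigma_n=\sum_{i\le n}\bar w_i(h_i-\widetilde\mu_n)(h_i-\widetilde\mu_n)^T,\qquad \widehat\Omega_n=n\sum_{i\le n}\bar w_i^2(h_i-\widetilde\mu_n)(h_i-\widetilde\mu_n)^T.$$
These estimate $\Sigma=\mathrm E[w(h-\mu)(h-\mu)^T]$ and $\Omega=\mathrm E[w^2(h-\mu)(h-\mu)^T]$.

Write $c^2=\chi^2_{1-\alpha,p}$. The confidence region is
$$C_\alpha(n)=\{m:\ n(\widetilde\mu_n-m)^T\widehat\Omega_n^{-1}(\widetilde\mu_n-m)<c^2\}.$$
Let $\omega^p$ be the volume of a ball of radius $c$, and let $|\cdot|$ denote the determinant. Then $\mathrm{Vol}(C_\alpha(n))^{1/p}=\omega|\widehat\Omega_n|^{1/2p}n^{-1/2}$, and the rule of Agarwal et al. is
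$$T=\inf\left\{n\ge n^*:\ \omega|\widehat\Omega_n|^{1/2p}n^{-1/2}+n^{-1}\le\epsilon R_n\right\}.\tag{1}$$
We allow any minimum effort $1\le n^*\le1/\epsilon$. The rule does not stop while all weights are zero. If $\widehat\Omega_T$ is singular, the region may be defined arbitrarily.

We consider scales of the form $R_n=\mathcal R(\widetilde\mu_n,\widehat\Sigma_n)\ge0$. Put $H=w\|h\|^2$ if $\mathcal R$ depends on its second argument, and $H=0$ otherwise.

**Assumption A.** $\mathrm Ew^2$ and $\mathrm EH$ are finite, and $\Omega$ is finite and positive definite. The function $\mathcal R$ is smooth and positive near $(\mu,\Sigma)$, and $\mathcal R(m,S)^2\le C(1+\|m\|^2+\operatorname{tr}S)$ for some constant $C$.

The moment conditions are those of Agarwal et al. The conditions on $\mathcal R$ cover their effective sample size (ESS) rule, $R_n=|\widehat\Sigma_n|^{1/2p}$. They also cover $R_n=1$, and $R_n=\|\widetilde\mu_n\|$ when $\mu\ne0$.

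Finally, define
$$N=\frac{\omega^2|\Omega|^{1/p}}{\epsilon^2\mathcal R(\mu,\Sigma)^2},\qquad \xi=\Omega^{-1/2}w(h-\mu),\qquad M=1+w^2+\|\xi\|^2+H.$$
The vector $\xi$ has mean zero and identity covariance, and $\mathrm EM<\infty$.

## 3 Coverage at Termination

We study the coverage error
$$\Delta(\epsilon)=\Pr\{\mu\in C_\alpha(T)\}-(1-\alpha).$$
Constants may depend on $\alpha$, $\mathcal R$ and the law of $(w,h)$, but not on $\epsilon$ or $n^*$.

**Theorem 1.** *Under Assumption A there are constants $C,C_0$ such that, for all $0<\epsilon\le1$,*
$$|\Delta(\epsilon)|\le C\{\Lambda(\epsilon)+J(\epsilon)\},$$
*where*
$$\Lambda(\epsilon)=\epsilon\,\mathrm E\min(M,\epsilon^{-2})^{3/2},\qquad J(\epsilon)=e^{-n^*/C_0}\,\mathrm E\min(1,\epsilon^2\|h\|^2).$$

Both terms tend to zero by dominated convergence, so asymptotic validity follows with no extra moments. The term $J$ accounts for stopping on a degenerate initial sample. It is $O(\epsilon)$ if $\Pr(\|h\|>x)=O(1/x)$, or if $n^*\ge C_0\log(1/\epsilon)$. In either case
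$$\mathrm EM^{3/2}<\infty\quad\Longrightarrow\quad\Delta(\epsilon)=O(\epsilon)=O(N^{-1/2}).\tag{2}$$
For ordinary Monte Carlo, where $w=1$, this asks only that $\mathrm E\|h\|^3<\infty$. Section 4.3 shows that the order in (2) is optimal.

With heavier tails, the error comes mainly from runs that contain one very large draw. Let $G$ be standard normal in $\mathbb R^p$, and for $0\le u\le1$ put
$$\Psi(u)=\Pr\left\{(\sqrt u+\sqrt{1-u}\,G_1)^2+G_2^2+\dots+G_p^2<c^2\right\}-(1-\alpha).$$
For $\delta\ge0$, let $u(\delta)\in[0,1)$ be the unique solution of
$$u=\delta(1-u)^{1+1/p}.\tag{3}$$
A draw with $\|\xi\|^2=N\delta$ delays termination. When the rule finally stops, that draw supplies a fraction $u(\delta)$ of the sum of squares in its own direction. In a sample of fixed size $N$ the fraction would be $\delta/(1+\delta)$.

**Theorem 2.** *Suppose that Assumption A holds, $\mathrm EH^{3/2}<\infty$ and $c^2>1$. There is a constant $C$ such that, for every fixed $\eta\in(0,1)$, as $\epsilon\to0$,*
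$$\left|\Delta(\epsilon)-N\,\mathrm E\Psi\!\left(u(\|\xi\|^2/N)\right)\right|\le C\epsilon\,\mathrm E[M^{3/2};\ \epsilon^2M\le\eta]+CJ(\epsilon)+o(\Lambda(\epsilon)).$$

To express the rate through $\xi$ alone, we require that the other parts of $M$ do not dominate.

**Assumption B.** $\mathrm EH^{3/2}<\infty$, $J(\epsilon)=O(\epsilon)$, and for some $C$ and all $x\ge1$,
$$\Pr(w>x)\le C\Pr(\|\xi\|>x/C)+Cx^{-3}.$$

Under Assumption A, the first two conditions hold for every bounded $h$. The third holds if $\mathrm Ew^3<\infty$, or if $h$ stays away from $\mu$ wherever $w$ is large.

**Theorem 3.** *Suppose that Assumptions A and B hold and $c^2>p+2$.*

*(a) For $0<\gamma<1$,*
$$\Delta(\epsilon)=O(\epsilon^\gamma)\quad\text{if and only if}\quad\Pr(\|\xi\|>x)=O(x^{-2-\gamma}).$$

*(b) If $\Pr(\|\xi\|>x)$ is regularly varying with index $-2-\gamma$, where $0\le\gamma<1$, then*
$$\Delta(\epsilon)\sim K_\gamma\,N\Pr(\|\xi\|^2>N),\qquad K_\gamma=\left(1+\frac\gamma2\right)\int_0^\infty\frac{\Psi(u(\delta))}{\delta^{2+\gamma/2}}\,d\delta\in(0,\infty).$$

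**Remark 1.** The condition $c^2>p+2$ holds in every dimension when $\alpha\le0.08$. Indeed, $\Pr(\chi^2_p>p+2)$ exceeds $0.083$ at $p=1$ and increases with $p$ (Pinelis, 2021).

**Remark 2.** Finite variance alone gives no power rate. If $\Pr(\|\xi\|>x)\sim(x\log x)^{-2}$, part (b) gives an error of exact order $(\log(1/\epsilon))^{-2}$.

**Remark 3.** Since $K_\gamma>0$, the regions in part (b) eventually cover more often than the nominal level. This is an asymptotic statement, and terms of smaller order may matter at moderate $\epsilon$.

## 4 Examples

Throughout this section we use the ESS rule with $\alpha\le0.08$ and $n^*$ fixed.

### 4.1 Multivariate Normal

Take $\pi=\mathcal N(0,I_p)$, $q=\mathcal N(0,vI_p)$ and $h(x)=x$. With $Y=\|X\|^2/v\sim\chi^2_p$, we have $w=v^{p/2}e^{(1-v)Y/2}$, and $\|\xi\|^2$ is a constant multiple of $Ye^{(1-v)Y}$. Assumptions A and B hold for $v>1/2$.

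If $v>2/3$, then $\mathrm EM^{3/2}<\infty$ and the error is $O(\epsilon)$. If $1/2<v<2/3$, put $\gamma=(2v-1)/(1-v)$. The chi-squared tail gives
$$\Pr(\|\xi\|^2>x)\sim \text{const}\cdot x^{-1-\gamma/2}(\log x)^{(p+\gamma)/2}.$$
By Theorem 3(b), with a positive constant,
$$\Delta(\epsilon)\sim \text{const}\cdot\epsilon^\gamma\{\log(1/\epsilon)\}^{(p+\gamma)/2}.$$
For $v=0.55$ the exponent $\gamma$ is only $2/9$.

### 4.2 Estimating a Probability

Let $h$ be the indicator of an event whose probability under $\pi$ is $\mu\in(0,1)$, and let $\mathrm Ew^2<\infty$. Then $|\xi|$ lies between two positive multiples of $w$, so Assumptions A and B hold. For $0<\gamma<1$, the coverage error is therefore $O(\epsilon^\gamma)$ exactly when $\Pr(w>x)=O(x^{-2-\gamma})$. In particular, if $\Pr(w>x)\asymp x^{-1/k}$ with $1/3<k<1/2$, the best exponent is $1/k-2$.

### 4.3 A Two-Point Integrand

Take $q=\pi$ and let $h=\pm1$ with equal probabilities. We show that
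$$\limsup_{\epsilon\to0}|\Delta(\epsilon)|/\epsilon>0.$$

Let $S_n=\sum_{i\le n}h_i$. Here $R_n^2=\widehat\Omega_n=1-S_n^2/n^2$, and (1) reads $2c/\sqrt n+1/(nR_n)\le\epsilon$. Put
$$\epsilon_m=2c(m-\tfrac12)^{-1/2}+(m-\tfrac12)^{-1}.$$
Since $R_n\le1$, the rule with tolerance $\epsilon_m$ cannot stop before $m$. For large $m$ it stops at $m$ whenever $S_m^2\le m^{3/2}/C$. By Hoeffding's inequality, its coverage is
$$\Pr(|S_m|<x_m)+o(m^{-1/2}),\qquad x_m=cm/\sqrt{m+c^2}.$$

For each large even $j$, choose an even $m$ with $x_m\le j<x_{m+2}$. Then
$$\Pr(|S_{m+2}|<x_{m+2})-\Pr(|S_m|<x_m)\ge\Pr(|S_{m+2}|\le j)-\Pr(|S_m|\le j-2)\ge\tfrac12\Pr(|S_m|=j).$$
Since $j\sim c\sqrt m$, the right side is of order $m^{-1/2}\asymp\epsilon_m$. Hence $|\Delta(\epsilon_m)|$ or $|\Delta(\epsilon_{m+2})|$ is at least a constant multiple of $\epsilon_m$.

## 5 Discussion

With third moments, the stopped region has the Berry–Esseen order of accuracy of a fixed sample. Between two and three moments, under Assumption B, its accuracy is determined by the tail of $w(h-\mu)$. The stopping rule then enters the leading constant through (3).

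The results have limits. The constants depend on the sampling law, so Theorem 1 is not a certificate that can be computed from one run. The scale $R_n$ must have the form given in Section 2, whereas the qualitative theorem of Agarwal et al. allows any strongly consistent scale. We prove no converse at the endpoint $\gamma=1$, and we do not treat infinite $\Omega$ or adaptive proposals.

## A Appendix

### A.1 A Berry–Esseen Bound at a Curved Boundary

The following proposition is the main step.

**Proposition 1.** *Fix $c>0$ and $K\ge1$, and let $N\ge1$. Let $(\zeta_i,V_i)$ be iid centered vectors in $\mathbb R^p\times\mathbb R^k$ with $\operatorname{Cov}(\zeta_i)=I$. Put*
$$\delta_i=(1+\|\zeta_i\|^2+\|V_i\|)/N,\qquad L=N\,\mathrm E\delta_1^{3/2},$$
*and suppose that $N\mathrm E\delta_1\le K$. Let $\tau,\Gamma,m$ be smooth maps from $\mathbb R^k$ to $[3/4,5/4]$, to the invertible $p\times p$ matrices, and to $\mathbb R^p$, respectively. Suppose that $\Gamma,\Gamma^{-1},m$ and the derivatives of $\tau,\Gamma,m$ of orders one to six are bounded by $K$. Define*
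$$s_n=N^{-1/2}\sum_{i\le n}\zeta_i,\qquad a_n=N^{-1}\sum_{i\le n}V_i,\qquad\sigma=\inf\{n:n/N\ge\tau(a_n)\},$$
$$Y=\Gamma(a_\sigma)s_\sigma+m(a_\sigma),\qquad p_0=\Pr\{\|\sqrt{\tau(0)}\,\Gamma(0)G+m(0)\|<c\}.$$
*Then, with $C$ depending only on $p,k,c,K$,*
$$|\Pr(\|Y\|<c)-p_0|\le CL,\qquad\Pr\left\{\big|\|Y\|-c\big|\le K\sqrt{\delta_\sigma}\right\}\le CL.\tag{4}$$

The proof is a form of Lindeberg's method. It uses a perturbed test function in the sense of Kushner (1984), here to avoid a logarithmic loss. As in Bolthausen (1982), it closes by bounding an unknown quantity in terms of itself.

*Proof.* Write $x=(s,a,t)$ with $t\ge0$, and $x_n=(s_n,a_n,n/N)$. Let $y$ be an independent copy of an increment of $x_n$, and let $\delta$ be the corresponding copy of $\delta_i$. Put
$$Y(x)=\Gamma(a)s+m(a),\qquad r(x)=\tau(a)-t,\qquad d(x)=\min\{1,|\|Y(x)\|-c|\},$$
and $I(x)=1\{\|Y(x)\|<c\}$. The function $d$ is Lipschitz, because it equals one when $\|s\|$ is large. Hence, for $0\le\lambda\le1$,
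$$|d(x+\lambda y)-d(x)|\le C\sqrt\delta,\qquad|r(x+\lambda y)-r(x)|\le C\delta.\tag{5}$$

Let $\ell_0=K'L$, where the large constant $K'$ is fixed in Step 4. Until then, no constant $C$ depends on $K'$. We may assume $\ell_0\le\ell_1:=\min(1,c)/2$, since otherwise (4) is trivial. Define
$$Q=\sup_{\ell\ge\ell_0}\ell^{-1}\Pr\{d(x_\sigma)\le\ell\}\in[1,1/\ell_0].$$

*Step 1: time spent near both boundaries.* We claim that
$$\mathrm E\sum_{n<\sigma}1\{r(x_n)\le z^2\}\,e^{-d(x_n)/z}\le CQNz^3\qquad(z\ge\ell_0).\tag{6}$$

Let $\ell_0\le\ell\le1$, and start the walk at a point $x$ of the set $\mathcal S_\ell=\{0<r\le\ell^2,\ d\le\ell\}$. The linear part of the increment of $\tau(a)$ has mean zero, and the remainder is at most $C\min(\delta,\delta^2)\le C\delta^{3/2}$. Replacing $r(x+y)$ by $\max\{r(x+y),-\ell^2\}$ adds at most $C\delta1\{C\delta>\ell^2\}\le C\delta^{3/2}/\ell$. Therefore, at every point with $r>0$, and for $K'$ large,
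$$\mathrm E\max\{r(x+y),-\ell^2\}\le r(x)-\frac{1-CL/\ell}N\le r(x)-\frac1{2N}.$$

By optional stopping, the expected remaining time from $\mathcal S_\ell$ is at most $4N\ell^2$. Wald's identities then give $\mathrm E\|s_\sigma-s\|^2\le4\ell^2$ and $\mathrm E\|a_\sigma-a\|\le4K\ell^2$. Thus a walk started in $\mathcal S_\ell$ ends with $d(x_\sigma)\le C\ell$ with probability at least $1/2$.

By the strong Markov property, the original walk visits $\mathcal S_\ell$ before $\sigma$ with probability at most $CQ\ell$. Its expected number of visits is therefore at most $CQN\ell^3$. This also holds for $\ell>1$, because $\sigma\le3N$. Taking $\ell=jz$ and summing over $j\ge1$ with weights $e^{-(j-1)}$ proves (6).

*Step 2: a test function.* Fix $\ell\in[\ell_0,\ell_1]$ and $c'\in[c-\ell,c+\ell]$. Put
$$\rho(x)=\max\{r(x)+\ell^2,\ \ell^2/2\},\qquad U(x)=\Pr\{\|Y(x)+\sqrt{\rho(x)}\,\Gamma(a)G\|<c'\}.$$
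Note that $\rho\le2$. On $\{r>-\ell^2/2\}$ the function $U$ is smooth and satisfies $\mathcal DU=0$, where $\mathcal D=\partial_t+\frac12\sum_i\partial_{s_i}^2$.

Give a multi-index $\beta$ the weight $[\beta]=|\beta_s|+2|\beta_a|+2\beta_t$, so that $|y^\beta|\le\delta^{[\beta]/2}$. We have
$$|U-I|\le Ce^{-2d/\sqrt\rho},\qquad|\partial^\beta U|\le C\rho^{-[\beta]/2}e^{-2d/\sqrt\rho}\quad(1\le|\beta|\le6).\tag{7}$$
The first bound holds everywhere, and the second holds on $\{r>-\ell^2/2\}$. To see this, let $\phi$ be the standard normal density and write
$$U=|\det\Gamma|^{-1}\rho^{-p/2}\int_{\|v\|<c'}\phi(g)\,dv,\qquad g=\frac{\Gamma^{-1}(v-m)-s}{\sqrt\rho}.$$
Applying $\partial^\beta$ introduces a factor bounded by $\rho^{-[\beta]/2}$ times a polynomial in $\|g\|$ and $\|v\|$. If $I(x)=0$, then $\|g\|\ge(d-\ell)/(K\sqrt\rho)$ on the domain of integration. Since $\ell\le\sqrt{2\rho}$, the Gaussian tail gives (7). If $I(x)=1$, argue in the same way with $1-U$, using $\|v\|\le C(1+\|g\|)$.

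Next choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\kappa/2]$ and zero on $[\kappa,\infty)$. Here $\kappa\le1$ is so small that $\delta\le\kappa\rho$ makes the second bound in (5) at most $\rho/4$. On $\{r>-\ell^2/2\}$ define
$$U_1=\sum_{[\beta]=3}k_\beta(\rho)\,\partial^\beta U,\qquad k_\beta(\rho)=\frac N{\beta!}\int_0^\rho\mathrm E[y^\beta\chi(\delta/v)]\,dv,$$
and put $U_1=0$ elsewhere. Since $|k_\beta^{(j)}(\rho)|\le CL\rho^{1-j}$, on that set
$$|\partial^\beta U_1|\le C\frac L{\sqrt\rho}\,\rho^{-[\beta]/2}e^{-2d/\sqrt\rho}\qquad(0\le|\beta|\le3).\tag{8}$$

Let $F=U+U_1$. At a point $x$ with $r(x)>0$, write
$$P_2F=\sum_{1\le[\beta]\le2}\frac{\partial^\beta F(x)}{\beta!}y^\beta,\qquad P_3U=\sum_{[\beta]=3}\frac{\partial^\beta U(x)}{\beta!}y^\beta.$$
The operator $\mathcal D$ commutes with $\partial^\beta$. Also $\rho$ does not depend on $s$, and $\partial_t\rho=-1$. The first two moments of $y$ therefore give
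$$\mathrm EP_2F=N^{-1}\mathcal DF=-\mathrm E[\chi(\delta/\rho)P_3U].\tag{9}$$

*Step 3: summing the one-step errors.* Write $\chi=\chi(\delta/\rho)$ and $F_y=F(x+y)-F(x)$. By (9),
$$\mathrm EF_y=\mathrm E[\chi\,(F_y-P_2F-P_3U)]+\mathrm E[(1-\chi)(F_y-P_2F)].$$
By (5), (7), (8) and Taylor's formula, the first integrand is bounded in absolute value by
$$C\left(\frac{\delta^2}{\rho^2}+\frac{L\delta^{3/2}}{\rho^2}\right)e^{-d/\sqrt\rho}\,1\{\delta\le\kappa\rho\}.\tag{10}$$
The second is bounded by
$$C\left(\frac\delta\rho e^{-d/\sqrt\rho}+e^{-d/(C\sqrt\delta)}\right)1\{\delta>\kappa\rho/2\}.\tag{11}$$
The first term of (11) bounds $P_2F$. To check that the second bounds $F_y$, note that $\rho\le C\delta$ at both $x$ and $x+y$. If $d(x)$ is at most a large multiple of $\sqrt\delta$, use the boundedness of $F$. Otherwise (5) shows that $d\ge d(x)/2$ along the segment. Then $I(x+y)=I(x)$, and (7) and (8) bound $F-I$ at both ends.

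Now hold $\delta$ fixed and sum (10) and (11) over the states $x_n$, $n<\sigma$. Group the states by $z^2/4<\rho\le z^2$, where $z=2^j\ell$ and $j\ge0$. By (6), the first three terms contribute in expectation at most
$$CQN\left(\sum_{z\ge\sqrt\delta}\frac{\delta^2}z+\sum_{z\ge\ell}\frac{L\delta^{3/2}}z+\sum_{z\le C\sqrt\delta}\delta z\right)\le CQN\delta^{3/2}.$$
The last term of (11) is present only if $\delta>\kappa\ell^2/2$. Then (6) with $z=C\sqrt\delta$ gives the same bound. Averaging over $\delta$ and telescoping,
$$|\mathrm EF(x_\sigma)-F(x_0)|\le CQL.$$

At termination $\ell^2/2\le\rho\le\ell^2$, and $\mathrm Ee^{-d(x_\sigma)/\ell}\le CQ\ell$ by the definition of $Q$. Hence (8) gives $\mathrm E|U_1(x_\sigma)|+|U_1(x_0)|\le CQL$. Also $|U(x_0)-p_0|\le C\ell$. We conclude that
$$|\mathrm EU(x_\sigma)-p_0|\le C(\ell+QL).\tag{12}$$

*Step 4: closing the estimate.* Subtract the function $U$ with $c'=c-\ell$ from the one with $c'=c+\ell$. The difference is nonnegative. At $x_\sigma$ it is at least $1/C$ when $d(x_\sigma)\le\ell$, because the shell between the two radii then contains a ball of radius $\ell$ centered within $\ell$ of $Y(x_\sigma)$. By (12),
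$$\Pr\{d(x_\sigma)\le\ell\}\le C(\ell+QL)\qquad(\ell_0\le\ell\le\ell_1).$$
It follows that $Q\le C+CQ/K'$. We now fix $K'$ large enough to conclude that $Q\le C$.

Take $\ell=\ell_0$ and $c'=c$. By (7), $\mathrm E|U(x_\sigma)-I(x_\sigma)|\le CL$, so (12) proves the first bound in (4).

Consider the event in the second bound. Its part with $\delta_\sigma\le\ell_0^2$ has probability at most $QK\ell_0$. On the remaining part, (5) gives $r(x_{\sigma-1})\le C\delta_\sigma$ and $d(x_{\sigma-1})\le C\sqrt{\delta_\sigma}$. Sum over the value of $\sigma-1$, use the independence of the next increment from the past, and apply (6) with $z=C\sqrt\delta$. The probability is at most $CN\mathrm E\delta^{3/2}=CL$. $\square$

### A.2 Proof of Theorem 1

Let $\Pr_b$ and $\mathrm E_b$ refer to iid sampling from $q$ conditioned on $M\le b$. The functions $w,h,\xi$, the rule, and the quantities $\mu$ and $N$ are unchanged. Put
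$$L_b=\epsilon\,\mathrm E[M^{3/2};M\le b],\qquad D_b=\epsilon^{-2}\|\mathrm E[\xi;M>b]\|^2.$$

**Lemma 1.** *Under Assumption A there are $b_0,\epsilon_0,C$ such that, for $b\ge b_0$ and $\epsilon\le\epsilon_0$,*
$$\Pr\nolimits_b\{T\notin[N/2,2N]\}\le C(L_b+J),$$
$$|\Pr\nolimits_b\{\mu\in C_\alpha(T)\}-(1-\alpha)|\le C(L_b+D_b+J).$$

*Proof.* Note that $\epsilon\le2L_b$ for large $b$. Suppose that $Z_i$ is a fixed function of $X_i$, centered under $\Pr_b$, with $\|Z_i\|\le CM_i$. The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum Z_i|^{3/2}\le2\sum\mathrm E|Z_i|^{3/2}$ for independent centered real variables. Applying it to each coordinate, with Doob's inequality, gives
$$\Pr\nolimits_b\Big\{\max_{n\le m}\Big\|\sum_{i\le n}Z_i\Big\|>x\Big\}\le Cmx^{-3/2}\sqrt N\,L_b.\tag{13}$$

*Very early stopping.* We first show that, for a small constant $\kappa\le1/2$,
$$\Pr\nolimits_b(T<\kappa N)\le C(L_b+J).\tag{14}$$

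The vector $(w,\xi)$ has a nonsingular second-moment matrix, since $\mathrm Ew=1$, $\mathrm E\xi=0$ and $\operatorname{Cov}\xi=I$. The matrix stays nonsingular when the expectation is restricted to $M\le b_0$, for $b_0$ large. Let $\mathcal G_n$ be the event
$$\sum_{i\le n}(w_i,\xi_i)(w_i,\xi_i)^T\succeq nI/C_1.$$
Apply Hoeffding's inequality to the entries of the summands, truncated at $M\le b_0$. For $C_1$ large, $\mathcal G_n$ fails with $\Pr_b$-probability at most $Ce^{-n/C}$. This remains true when any one summand is deleted.

Stopping at $n$ requires $R_n\ge1/(n\epsilon)$, and hence $1+\|h_i\|\ge1/(Cn\epsilon)$ for some $i\le n$. If $\mathcal G_n$ fails, it also fails without the $i$th summand. By independence and Markov's inequality,
$$\Pr\nolimits_b(T=n,\ \mathcal G_n^c)\le Cn^3e^{-n/C}\,\mathrm E\min\{1,\epsilon^2(1+\|h\|)^2\}.$$
For a suitable $C_0$, the sum over $n\ge n^*$ is at most $C(\epsilon+J)$.

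Let $\langle\cdot\rangle_n$ denote the average over the first $n$ draws, and put $e_n=\Omega^{-1/2}(\widetilde\mu_n-\mu)$. Then
$$\langle w\rangle_n^2\,\Omega^{-1/2}\widehat\Omega_n\Omega^{-1/2}=\big\langle(\xi-we_n)(\xi-we_n)^T\big\rangle_n.\tag{15}$$
On $\mathcal G_n$ the right side is at least $I/C_1$. Stopping at $n$ then forces
$$N\le Cn\langle w\rangle_n^2R_n^2\le Cn\left\{\langle w\rangle_n^2+\|\langle wh\rangle_n\|^2+\langle w\rangle_n\langle H\rangle_n\right\}\le Cn\langle M\rangle_n^{3/2}.$$
If $m$ is the power of two with $m/2<n\le m$, this implies $\sum_{i\le m}M_i\ge(N\sqrt m)^{2/3}/C$. For $m\le2\kappa N$ and $\kappa$ small, that threshold exceeds $2m\mathrm E_bM$. By (13) the event has probability at most $C\sqrt{m/N}\,L_b$. Summing over powers of two proves (14).

*The stopping boundary.* Let $A_i$ list the entries of $w_i$, $w_ih_i$, $w_i^2$, $w_i^2h_i$ and $w_i^2h_ih_i^T$, together with those of $w_ih_ih_i^T$ if $\mathcal R$ uses $\widehat\Sigma_n$. Then $\|A_i\|\le CM_i$, and $\theta_b=\mathrm E_bA$ tends to $\theta=\mathrm EA$ as $b\to\infty$.

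The inequality in (1) is quadratic in $\sqrt n$. For $\langle A\rangle_n$ near $\theta$, solving it gives
$$n/N\ge\nu(\langle A\rangle_n,\epsilon),$$
where $\nu$ is smooth near $(\theta,0)$ and $\nu(\theta,0)=1$. Put $V_i=A_i-\theta_b$, $a_n=N^{-1}\sum_{i\le n}V_i$ and $t_n=n/N$, so that $\langle A\rangle_n=\theta_b+a_n/t_n$.

Choose $r_0$ and $\epsilon_0$ small and $b_0$ large. Then $\nu(\theta_b+a,\epsilon)\in[3/4,5/4]$ for $\|a\|\le2r_0$. Moreover, for $\|a\|\le r_0$, the function $t-\nu(\theta_b+a/t,\epsilon)$ has derivative at least $1/2$ on $[1/2,2]$. Its unique zero $\tau(a)$ lies in $[3/4,5/4]$, and the derivatives of $\tau$ are bounded uniformly in $b$ and $\epsilon$. We extend functions of $a$ to the whole space by composing with a fixed smooth, compactly supported map into the ball of radius $r_0$ that is the identity on the ball of radius $r_0/2$.

By (13) and (14), outside an event of probability $C(L_b+J)$,
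$$T\ge\kappa N\qquad\text{and}\qquad\max_{n\le2N}\|a_n\|\le\kappa r_0.\tag{16}$$
On (16) the rule cannot stop in $[\kappa N,N/2)$, because $\nu\ge3/4$ there. Hence $T=\sigma\in[N/2,2N]$, with $\sigma$ as in Proposition 1. This proves the first assertion.

*The statistic.* We may assume $D_b\le1$. Let $\mu_b$ and $\Xi_b$ be the mean and covariance of $\xi$ under $\Pr_b$. Then $N\|\mu_b\|^2\le CD_b$, and $\Xi_b\to I$ as $b\to\infty$. Put $\zeta_i=\Xi_b^{-1/2}(\xi_i-\mu_b)$. The quantity $L$ of Proposition 1 is at most $CL_b$.

Coverage at time $n$ means $\|W_n\|<c$, where
$$W_n=\sqrt n\,\widehat\Omega_n^{-1/2}(\widetilde\mu_n-\mu)=t_n^{-1/2}B(\theta_b+a_n/t_n)\left\{\Xi_b^{1/2}s_n+t_n\sqrt N\mu_b\right\}.\tag{17}$$
Here $B(\langle A\rangle_n)=\widehat\Omega_n^{-1/2}\Omega^{1/2}/\langle w\rangle_n$ is smooth near $\theta$, and $B(\theta)=I$. Replacing $t_n$ by $\tau(a_n)$ in (17) gives an expression $\Gamma(a_n)s_n+m(a_n)$. Proposition 1 applies to it, with $K$ independent of $b$ and $\epsilon$.

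By the definition of $\sigma$, we have $0\le t_\sigma-\tau(a_\sigma)\le C\min(1,\delta_\sigma)$. Suppose that (16) holds and exactly one of $\|W_T\|$ and $\|Y\|$ is below $c$. Then $\|s_\sigma\|\le C$, so $|\|Y\|-c|\le C\sqrt{\delta_\sigma}$. After enlarging $K$, the two bounds in (4) give
$$|\Pr\nolimits_b\{\mu\in C_\alpha(T)\}-p_0|\le C(L_b+J).$$

It remains to evaluate $p_0$. With $e=\mu_b/\mathrm E_bw$, the algebra of (15) gives
$$\{B(\theta_b)^TB(\theta_b)\}^{-1}=\mathrm E_b[(\xi-we)(\xi-we)^T]=\Xi_b+O(\epsilon).$$
Therefore $p_0=\Pr(\|G+v\|<c)+O(\epsilon)$ for a vector $v$ with $\|v\|^2\le CD_b$. This probability is a smooth even function of $v$, so $p_0=1-\alpha+O(\epsilon+D_b)$. $\square$

To prove Theorem 1, take $b=\epsilon^{-2}$, so that $\Lambda=L_b+\epsilon^{-2}\Pr(M>b)$. The laws of the first $\lfloor2N\rfloor$ draws under $\Pr$ and $\Pr_b$ differ in total variation by at most $2N\Pr(M>b)\le C\Lambda$. By the Cauchy–Schwarz inequality, for every $b$,
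$$D_b\le\epsilon^{-2}\Pr(M>b)\,\mathrm E[\|\xi\|^2;M>b].\tag{18}$$
For the present $b$ this is at most $p\Lambda$. Lemma 1 now proves the theorem for small $\epsilon$. The remaining values are covered by enlarging $C$, since $\Lambda\ge\epsilon$. $\square$

The same comparison gives $\Pr(T<N/2)\to0$. Together with the strong law of large numbers, this yields
$$T/N\to1\quad\text{in probability}.\tag{19}$$

### A.3 The Function $\Psi$

**Lemma 2.** *If $c^2>1$, then $\Psi$ is continuous on $[0,1]$ and $|\Psi(u)|\le Cu^2$. If $c^2>p+2$, then $\Psi$ is also nondecreasing and $\Psi(u)\ge u^2/C$.*

*Proof.* Let $Z_u$ be the sum of squares in the definition of $\Psi$. Its law is weakly continuous in $u$ and has no atom at $c^2$, which proves continuity. We have
$$\mathrm Ee^{-\lambda Z_u}=(1+2\lambda)^{-(p-1)/2}\{1+2\lambda(1-u)\}^{-1/2}\exp\left\{-\frac{\lambda u}{1+2\lambda(1-u)}\right\},$$
and therefore
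$$\partial_u\mathrm Ee^{-\lambda Z_u}=-\frac{2u\lambda^2}{\{1+2\lambda(1-u)\}^2}\,\mathrm Ee^{-\lambda Z_u}.$$

For $u<1$, let $f_u$ be the density of $Z_u+(1-u)\chi^2_4$, with independent summands. Equivalently, $f_u$ is the density of
$$(1-u)\chi^2_5(z)+\chi^2_{p-1},\tag{20}$$
where $z=u/(1-u)$ is the noncentrality parameter. This density vanishes at zero. Its derivative is bounded and jointly continuous, for $u$ in compact subsets of $[0,1)$. Inverting the Laplace transforms gives
$$\Psi'(u)=-2uf_u'(c^2).$$
Thus $\Psi(u)=-f_0'(c^2)u^2+o(u^2)$, which proves the upper bound. Here $f_0$ is the $\chi^2_{p+4}$ density, so $f_0'(c^2)<0$ when $c^2>p+2$. It remains to show that every $f_u$ is nonincreasing on $[p+2,\infty)$.

The density of the first summand of (20), divided by the $\chi^2_5$ density, is proportional to
$$g(t)=e^{-zt/2}\,{}_0F_1\!\left(;\tfrac52;\frac{zt}{4(1-u)}\right).$$
The product formula for Bessel functions gives ${}_0F_1(;\frac52;x)=\prod_i(1+4x/j_i^2)$, where the $j_i$ are the positive zeros of $J_{3/2}$. Hence its logarithm is concave on $[0,\infty)$, with slope $2/5$ at zero.

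Suppose that $u\le1/2$. Then $(\log g)'\le-z/2+z/\{10(1-u)\}\le0$. The ratio $f_u(t)/f_0(t)$ is proportional to $\mathrm Eg(tB)$, where $B\sim\mathrm{Beta}(5/2,(p-1)/2)$, or $B=1$ if $p=1$. This ratio is nonincreasing, and $f_0$ decreases on $[p+2,\infty)$.

Suppose that $u>1/2$. The first summand of (20) has a log-concave density and the second is unimodal. Such a convolution is unimodal (Ibragimov, 1956). The law (20) is also infinitely divisible on $[0,\infty)$, with mean $p+4(1-u)<p+2$. Differentiating its Lévy–Khintchine formula gives
$$tf_u(t)=\{p+4(1-u)\}\int f_u(t-v)\,\nu_u(dv)$$
for a probability measure $\nu_u$. Evaluating this identity at a mode shows that the mode is below $p+2$. $\square$

### A.4 Proof of Theorem 2

We first find the coverage when one prescribed draw is inserted into the sample.

**Lemma 3.** *Suppose that Assumption A holds and $c^2>1$. Let $\epsilon\to0$ and $j/N\to t\in(0,1)$. Replace $X_j$ by a deterministic point, depending on $\epsilon$, at which $M_j\le N^{3/2}$ and $H_j=o(N)$. Then the coverage at termination is*
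$$1-\alpha+\Psi(u(\|\xi_j\|^2/N))+o(1).$$

*Proof.* By passing to subsequences, we may assume that $u_N=u(\|\xi_j\|^2/N)$ tends to some $u\in[0,1]$. If $u>0$, we may also assume that the direction of $\xi_j$ converges. By (19), the rule stops before $j$ with probability $o(1)$.

All estimates below are uniform in $n\ge j$. Since $w_j$, $\|\xi_j\|$ and $H_j$ are $o(N)$, the strong law gives $\langle w\rangle_n\to1$, $e_n\to0$ and $R_n\to\mathcal R(\mu,\Sigma)$ in probability. Let $S_n=\sum_{i\le n,\,i\ne j}\xi_i$. Kolmogorov's inequality on dyadic blocks gives $\sup_{n\ge j}\|S_n\|/n=O_P(N^{-1/2})$.

Let $\lambda_n=w_j/\sum_{i\le n}w_i=o_P(1)$. Then
$$y_n:=\xi_j-w_je_n=(1-\lambda_n)\xi_j-\lambda_nS_n=(1-\lambda_n)\xi_j+o_P(\sqrt N).$$
The right side of (15) equals $I+o_P(1)+y_ny_n^T/n$. Consequently
$$|\widehat\Omega_n|/|\Omega|=(1+o_P(1))(1+\|\xi_j\|^2/n),$$
and the stopping inequality becomes
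$$n/N\ge(1+o_P(1))(1+\|\xi_j\|^2/n)^{1/p}.$$
Without the error factor, the right side is nonincreasing in $n$, and by (3) equality holds at $n_0=N(1-u_N)^{-1/p}\ge N$. Hence $T/n_0\to1$ in probability. The central limit theorem and Kolmogorov's inequality then give $S_T/\sqrt T\Rightarrow G$.

Put $v=y_T/\sqrt T$. Then $\|v\|^2/(1+\|v\|^2)\to u$ in probability, and if $u>0$ the direction of $v$ has a deterministic limit. Since $y_T+S_T=(1-\lambda_T)(\xi_j+S_T)$,
$$\|W_T\|^2=(1-\lambda_T)^{-2}\Big(v+\frac{S_T}{\sqrt T}\Big)^T\{I+o_P(1)+vv^T\}^{-1}\Big(v+\frac{S_T}{\sqrt T}\Big).$$
A linear change of variables tending to the identity removes the $o_P(1)$ term. For any vector $g$ with component $g_1$ along $v$,
$$(v+g)^T(I+vv^T)^{-1}(v+g)=\frac{(\|v\|+g_1)^2}{1+\|v\|^2}+\|g\|^2-g_1^2.$$
Hence $\|W_T\|^2\Rightarrow Z_u$, including in the cases $u=0$ and $u=1$. The limit has no atom at $c^2$ and $\Psi$ is continuous, which proves the lemma. $\square$

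Now fix $\eta$, and put $b=\eta\epsilon^{-2}$ and $p_b=\Pr(M>b)$. Then $Np_b=O(\Lambda)=o(1)$, and (18) gives $D_b=o(\Lambda)$.

Construct the sample as follows. Take a sequence $X_i'$ with law $\Pr_b$, and an independent geometric time $\iota$ with success probability $p_b$, where $\iota=\infty$ if $p_b=0$. Use $X_i'$ before time $\iota$. At time $\iota$ use a draw from $q$ conditioned on $M>b$, and afterwards use fresh draws from $q$. The resulting sequence is iid from $q$.

Let $\mathcal I$ and $\mathcal I'$ be the coverage indicators of the two sequences, and let $T'$ be the stopping time of $(X_i')$. The indicators agree when $T'<\iota$. By Lemma 1,
$$\Delta(\epsilon)=\sum_{j\le2N}\Pr(\iota=j)\,\mathrm E[(\mathcal I-\mathcal I')1\{T'\ge j\}\mid\iota=j]+O(L_b+J)+o(\Lambda),\tag{21}$$
where the constant in the $O$ term does not depend on $\eta$. Uniformly in $j\le2N$, we have $\Pr(\iota=j)=p_b(1+o(1))$.

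Since $\mathrm EH^{3/2}<\infty$, there is a sequence $\kappa_N\to0$ with $N\Pr(H>\kappa_NN)=o(\epsilon)$. Since $\mathrm EM<\infty$, also $N\Pr(M>N^{3/2})=o(\epsilon)$. Draws of these two kinds at time $\iota$ contribute $o(\epsilon)=o(\Lambda)$, both to (21) and to the leading term in the theorem. We may therefore discard them.

Because $Np_b\to0$, the first $\lfloor2N\rfloor$ variables $X_i'$ are within $o(1)$ in total variation of an iid sample from $q$. So $T'/N\to1$ in probability and $\mathrm E\mathcal I'\to1-\alpha$. Fix a small $\vartheta>0$ and split the sum in (21) into three ranges.

- For $j\ge(1+\vartheta)N$, the conditional expectation is uniformly $o(1)$.
- For $\vartheta N\le j\le(1-\vartheta)N$, condition also on the draw at time $j$. The conditional expectation is then $\Psi(u(\|\xi_j\|^2/N))+o(1)$. This holds uniformly in $j$ and in the retained draws, since Lemma 3 applies along arbitrary sequences.
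- The remaining indices contribute at most $C\vartheta Np_b$.

Letting $\epsilon\to0$ and then $\vartheta\to0$ shows that the sum in (21) equals
$$N\,\mathrm E[\Psi(u(\|\xi\|^2/N));\ M>b]+o(\Lambda).$$
Finally, $u(\delta)\le\delta$ and Lemma 2 bound the same expression over $\{M\le b\}$ by $CN^{-1}\mathrm E[M^2;M\le b]\le CL_b$. This proves Theorem 2. $\square$

### A.5 Proof of Theorem 3

Put $x=\epsilon^{-2}$ and $a=1+\gamma/2<3/2$. Assumption B gives
$$\Pr(M>y)\le C\Pr(\|\xi\|^2>y/C)+Cy^{-3/2}\qquad(y\ge1).\tag{22}$$
We also have
$$\Lambda=\frac{3\epsilon}2\int_0^xy^{1/2}\Pr(M>y)\,dy,\qquad L_{\eta x}\le\frac{3\epsilon}2\int_0^{\eta x}y^{1/2}\Pr(M>y)\,dy.\tag{23}$$

*Part (a).* If the tail condition holds, (22) and (23) give $\Lambda=O(\epsilon^\gamma)$, and Theorem 1 applies.

Conversely, suppose that $\Delta(\epsilon)=O(\epsilon^\gamma)=O(x^{1-a})$. By (3), $u(\delta)\asymp\min(1,\delta)$. Lemma 2 and (22) therefore give
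$$x\Pr(M>x)\le CN\,\mathrm E\Psi(u(\|\xi\|^2/N))+C\epsilon.$$
Let $S(x)=\sup_{0<y\le x}y^a\Pr(M>y)$, which is finite and nondecreasing. By (23),
$$\Lambda\le CS(x)x^{1-a},\qquad L_{\eta x}\le C\eta^{3/2-a}S(x)x^{1-a}.$$
Theorem 2 now yields
$$x^a\Pr(M>x)\le C+\{C\eta^{3/2-a}+o(1)\}S(x).$$
Fix $\eta$ so small that the factor in braces is at most $1/2$ for all $x$ beyond some $x_0$. Then $S(x)\le\max\{S(x_0),\,C+S(x)/2\}$, so $S$ is bounded. Since $\|\xi\|^2\le M$, the tail condition follows.

*Part (b).* Put $P_N=\Pr(\|\xi\|^2>N)$. This is regularly varying with index $-a$, so $\epsilon=o(NP_N)$. By (22), (23) and Karamata's theorem,
$$\Lambda=O(NP_N),\qquad\limsup_{\epsilon\to0}\frac{L_{\eta x}}{NP_N}\le C\eta^{3/2-a}.$$
Letting $\eta\to0$ in Theorem 2 gives
$$\Delta(\epsilon)=N\,\mathrm E\Psi(u(\|\xi\|^2/N))+o(NP_N).$$

For each $\vartheta>0$, the measures $\Pr(\|\xi\|^2/N\in\cdot)/P_N$ converge weakly on $[\vartheta,\infty)$ to $a\delta^{-a-1}d\delta$. The function $\Psi(u(\delta))$ is continuous and at most $C\min(1,\delta^2)$. By Karamata's theorem, the range $\delta<\vartheta$ contributes at most $C\vartheta^{2-a}$ in the limit. Hence
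$$\mathrm E\Psi(u(\|\xi\|^2/N))/P_N\to K_\gamma.$$
Lemma 2 shows that $0<K_\gamma<\infty$. $\square$
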